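\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqs}{\mathbb F_q^\times}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Asymptotically Optimal Conditioning for Matrix Recovery\\
by Finite Affine Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let \(q\geq3\) be a prime power, and consider matrix recovery from one orbit
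of the \((q-1)\)-dimensional irreducible representation of
\(\Fq\rtimes\Fqs\).  For a unit window, the least singular value of the
measurement operator is at most \(1\).  Li constructed real windows for
\(q=3^h\) whose least singular value tends to \(1/\sqrt2\), and proved them
optimal among real windows constant on the trace classes.

We show that the ceiling \(1\) is attained asymptotically.  For every
\(q=9^n\), \(n\geq2\), we give an explicit nonnegative window with at most
three values whose least singular value is at least
\[
 1-4q^{-1/8}.
\]
This window is therefore asymptotically optimal among all windows, real or
complex.  For every prime power \(q\geq3\), including primes and powers of
two, an explicit complex window achieves at least \((1-q^{-1/4})^2\).  We also
show that real windows attain Li's exact constant for every odd \(q\geq7\).
The main construction rests on a set of \(\sqrt q\) elements of \(\Fq\) that
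is a Sidon set for addition and for multiplication at the same time.
\end{abstract}

\section{Introduction}

A family of vectors in \(\C^d\) does matrix recovery if every \(d\times d\)
matrix is determined by the values of its quadratic form on the family.  This
property implies phase retrieval \cite{BCE}, and it is the notion of
informational completeness used in quantum tomography \cite{Scott}.  Since the
measurements are linear in the matrix, their worst-case sensitivity to noise
is governed by one number, the least singular value of the measurement
operator.

We study this number for orbits of the affine group \(G_q=\Fq\rtimes\Fqs\),
where \(q\geq3\) is a prime power.  Put \(d=q-1\) and fix a nontrivial
additive character \(\psi\) of \(\Fq\).  The group acts on \(\C^{\Fqs}\) by
\[
 (\pi(k,l)f)(m)=\psi(km)f(lm).
\]
A unit vector \(\phi\), called the window or generator, defines the
\(d(d+1)\) measurements
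\[
 \M_\phi:\C^{\Fqs\times\Fqs}\to\ell^2(G_q),\qquad
 \M_\phi(A)(g)=\ip{A\pi(g)\phi}{\pi(g)\phi}.
\]
The domain carries the Frobenius norm.  For any linear map \(L\) we write
\(\smin(L)=\min_{\norm v=1}\norm{Lv}\).

Bartusel, F\"uhr and Oussa \cite{BFO} characterized the windows for which
\(\M_\phi\) is injective when \(q\) is prime.  Li \cite{Li} took up the
quantitative problem.  The main result of that paper
\cite[Theorems~6.6 and~6.15]{Li} concerns \(q=3^h\), \(h\geq2\), and real
windows constant on the fibers of the absolute trace.  It says that the
maximum of \(\smin(\M_\phi)\) over this class is
\begin{equation}\label{eq:kappa}
 \kappa_q=\frac{q(\sqrt2-1)}{q(2-\sqrt2)-1}
 =\frac{\sqrt2\,q}{2q-2-\sqrt2},
\end{equation}
which decreases to \(1/\sqrt2\).  For unrestricted real windows Li proves the
ceiling \(\smin(\M_\phi)\leq1\) \cite[Theorem~6.22]{Li}.  In characteristic
\(p\geq5\), the windows of \cite{Li} give only a value of order \(1/p\).

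Our aim is to close the gap between these constructions and the ceiling.
Proposition~\ref{prop:cosine} shows that real windows attain \(\kappa_q\) for
every odd \(q\geq7\).  Theorem~\ref{thm:chirp} shows that the optimum over
complex windows tends to \(1\) as \(q\to\infty\) through all prime powers.
The principal result is that, on the fields of order \(9^n\), the ceiling is
approached by real windows, and indeed by nonnegative windows with three
levels.  Corollaries~\ref{cor:optimum} and~\ref{cor:noise} record the
consequences for the global optimization problem and for noise amplification.

\begin{theorem}[Nonnegative windows approaching the ceiling]
\label{thm:main}
Let \(q=9^n\) with \(n\geq2\), and let \(K\) be the subfield of \(\Fq\) of
order \(Q=3^n\).  Choose \(\theta\in\Fq\) such that \(\theta^2\) is a nonsquare
of \(K\), and an \(\mathbb F_3\)-linear map \(\tau:K\to\mathbb F_3\) with
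\(\tau(1)=1\).  Define
\[
 S=\{(1+s\theta)^{Q+2}:s\in K\},\qquad
 T=\{y\in K^\times:\tau(y)\neq1\},
\]
and
\[
 F=\one_S+\sqrt3\,q^{-1/8}\,\one_T,\qquad \phi=F/\norm F.
\]
Then
\begin{equation}\label{eq:main}
 1-4q^{-1/8}\ \leq\ \smin(\M_\phi)\ \leq\
 1-\frac{\sqrt3}2\,q^{-1/8}+3q^{-1/4}.
\end{equation}
\end{theorem}

Thus the limiting constant \(1/\sqrt2\) is replaced by the best possible one,
and the order \(q^{-1/8}\) of the deficit is exact for this generator.  The
window is not constant on trace classes, so the theorem is consistent with the
optimality statement of \cite{Li}.

\section{Related work and scope}

The closest work is \cite{Li}, and we know of no later improvement of its
constants.  The splitting of \(\M_\phi\) into a character block and a
rectangular block is due to \cite{BFO}; its quantitative form for real windows
is \cite[Proposition~6.1]{Li}.  Qualitative recovery over fields of
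prime-power order is due to Cheng, as described in \cite[Section~2]{Li}.
Section~\ref{sec:block} reproves the splitting and the ceiling for complex
windows, and makes no claim of novelty.  The cosine window of
Section~\ref{sec:cosine} is the Fourier form of Li's trace window, and its Gram
matrix is computed as in \cite[Theorem~6.6]{Li}.  What we add there is that
characteristic three is not needed.

The complex window of Section~\ref{sec:chirp} combines two known ideas.  It
starts from a Zadoff--Chu chirp \cite{Chu} on the cyclic group \(\Fqs\).  Up to
phases and a diagonal unitary, the affine orbit of this chirp is the union of
the \(q\) bases that Roy and Scott complete to a weighted \(2\)-design by
adding the standard basis \cite[Theorem~4.2 and Proposition~4.3]{RS}; see also
\cite{KRSW}.  The chirp orbit alone does not do matrix recovery.  We repair it
by enlarging one coordinate.  Zhu and Wang \cite{ZW} used this device, at the
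same scale \(q^{-1/4}\), to turn Alltop vectors into asymptotically optimal
Weyl--Heisenberg generators.  Their theorem concerns a different group, in
dimension \(q\) and characteristic at least five.

Chirps are not real, and Theorem~\ref{thm:main} uses a different mechanism.
Two classical Sidon sets of square-root size are the parabola of Erd\H os and
Tur\'an \cite{ET}, in the additive group of a finite plane, and the line of
Bose \cite{Bose}, in the multiplicative group of a quadratic extension; see
\cite{EM} for both.  We observe that in characteristic three the automorphism
\(x\mapsto x^{Q+2}\) of \(\Fqs\) carries Bose's line onto a set additively
equivalent to a parabola.  This power map has been studied for its permutation
and differential properties \cite{XCTZH,MXLH}, and sets that are Sidon for
both operations are called bi-Sidon in \cite{PZ}.  We have not found the
present example, or its use for affine orbits, in the literature.

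The only arithmetic fact used without proof is that a Gauss sum of two
nontrivial characters of a field of order \(q\) has modulus \(\sqrt q\)
\cite[Theorem~5.11]{LN}.

\section{The Affine Block Criterion}
\label{sec:block}

For \(u,v,F\in\C^{\Fqs}\) and a multiplicative character \(\chi\), put
\[
 c_F(\chi)=\sum_{m\in\Fqs}|F(m)|^2\chi(m),\qquad
 B_{u,v}(m,t)=\overline{u(mt)}\,v(m(t+1)),\qquad B_F=B_{F,F},
\]
where \(m\in\Fqs\) and \(t\in\Fq\setminus\{0,-1\}\).  The substitution
\begin{equation}\label{eq:coords}
 (x,y)=(mt,m(t+1)),\qquad y-x=m,\qquad \frac yx=1+\frac1t,
\end{equation}
is a bijection from these indices onto the ordered pairs of distinct elements
of \(\Fqs\).  So \(B_{u,v}\) lists the products \(\overline{u(x)}v(y)\) with
\(x\neq y\).  The row records the difference of the pair, and the column
records its ratio.

\begin{proposition}[Singular spectrum and ceiling]
\label{prop:block}
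Let \(0\neq F\in\C^{\Fqs}\) and \(\phi=F/\norm F\).  The singular values of
\(\M_\phi\) are \(\sqrt q/\norm F^2\) times the following numbers: the \(d\)
moduli \(|c_F(\chi)|\), and the \(d-1\) singular values of \(B_F\), each
repeated \(d\) times.  In particular,
\begin{equation}\label{eq:block}
 \smin(\M_\phi)=\frac{\sqrt q}{\norm F^2}
 \min\Bigl\{\min_\chi|c_F(\chi)|,\ \smin(B_F)\Bigr\}.
\end{equation}
Moreover, \(\smin(\M_\phi)\leq1\).
\end{proposition}

\begin{proof}
Given \(A\), put \(a_0(x)=A(x,x)\), and \(a_m(t)=A(mt,m(t+1))\) for
\(m\neq0\).  By \eqref{eq:coords},
\(\sum_{m\in\Fq}\norm{a_m}^2\) is the squared Frobenius norm of \(A\).  Let
\(C\) be the \(d\times d\) matrix with entries \(C(l,x)=|F(lx)|^2\).  Then
\begin{align*}
 \norm F^2\M_\phi(A)(k,l)
 &=\sum_{x,y\in\Fqs}A(x,y)\,\psi(k(y-x))\,\overline{F(lx)}F(ly)\\
 &=(Ca_0)(l)+\sum_{m\in\Fqs}\psi(km)\,(B_Fa_m)(lm).
\end{align*}
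Parseval's identity in \(k\), followed by summation over \(l\), gives
\[
 \norm F^4\norm{\M_\phi(A)}^2
 =q\norm{Ca_0}^2+q\sum_{m\in\Fqs}\norm{B_Fa_m}^2.
\]
Since \(C\chi=c_F(\chi)\overline\chi\) for every multiplicative character, the
singular values of \(C\) are the \(|c_F(\chi)|\).  This proves the description
of the spectrum and \eqref{eq:block}.

Each of the \(qd\) rows of \(\M_\phi\) has norm one, so the squared singular
values have sum \(qd\).  The trivial character contributes \(q\), because its
coefficient is \(\norm F^2\).  The other \(d^2-1\) squared singular values
have sum \(q(d-1)=d^2-1\), and the least of them is at most one.
\end{proof}

Two elementary facts will be used repeatedly.  Adding a matrix \(E\) changes
each singular value by at most the operator norm \(\norm E\).  And if \(E\) has
at most one nonzero entry in each row and in each column, then \(\norm E\) is
the largest modulus of an entry.  We write \(J\) for an all-ones square
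matrix.

\section{A Cosine Generator in Odd Characteristic}
\label{sec:cosine}

We begin by making the constant \eqref{eq:kappa} available in every odd
characteristic.

\begin{proposition}[Characteristic-independent real conditioning]
\label{prop:cosine}
Let \(q\geq7\) be an odd prime power and \(\gamma=e^{i\pi/8}\).  Define the
real vector
\[
 F(m)=\gamma\psi(m)+\overline\gamma\psi(-m)\qquad(m\in\Fqs),
\]
and put \(\phi=F/\norm F\).  Then \(\smin(\M_\phi)=\kappa_q>1/\sqrt2\).
\end{proposition}

\begin{proof}
We have \(F(m)^2=2+\gamma^2\psi(2m)+\overline\gamma^2\psi(-2m)\).  Hence
\(\norm F^2=2q-2-\sqrt2>\sqrt{2q}\).  For nontrivial \(\chi\), the modulus of
the Gauss sum gives
\[
 |c_F(\chi)|=\sqrt q\,\bigl|\gamma^2+\chi(-1)\overline\gamma^2\bigr|
 =\sqrt{2q}.
\]

Label the columns of \(B_F\) by \(\lambda=2t+1\in\Fq\setminus\{\pm1\}\).  The
column \(\lambda\) is the restriction to \(\Fqs\) of the real function
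\[
 g_\lambda(m)=\gamma^2\psi(\lambda m)+\overline\gamma^2\psi(-\lambda m)
 +\psi(m)+\psi(-m).
\]
Orthogonality of additive characters yields
\[
 \sum_{m\in\Fq}g_\lambda(m)g_\mu(m)
 =q\bigl(2\delta_{\lambda,\mu}
 +(\gamma^4+\overline\gamma^4)\delta_{\lambda,-\mu}+2\bigr).
\]
Here \(\gamma^4+\overline\gamma^4=0\), and \(g_\lambda(0)=2+\sqrt2\) for all
\(\lambda\).  Removing the term \(m=0\), we obtain
\[
 B_F^*B_F=2qI+\bigl(2q-(2+\sqrt2)^2\bigr)J.
\]
For \(q\geq7\) the second term is positive semidefinite and singular, so
\(\smin(B_F)=\sqrt{2q}\).  Now \eqref{eq:block} gives the value
\eqref{eq:kappa}.
\end{proof}

The Gram matrix also shows why this window stops near \(1/\sqrt2\).  About
half of its trace lies in the rank-one term, which does not raise the least
eigenvalue.  The next two constructions avoid this loss.

\section{A Weighted Chirp Generator}
\label{sec:chirp}

Let \(q\geq3\) be any prime power, let \(\zeta\) generate \(\Fqs\), and put
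\[
 u(\zeta^j)=\exp\bigl(\pi i\,j(j+d)/d\bigr).
\]
Replacing \(j\) by \(j+d\) adds \(2d(j+d)\) to \(j(j+d)\), so \(u\) is well
defined.  Note that \(u(1)=1\).

\begin{lemma}[The chirp has orthogonal columns]
\label{lem:chirp}
One has \(B_u^*B_u=dI\).
\end{lemma}

\begin{proof}
For \(r=\zeta^a\), let \(\chi_r\) be the character
\(\zeta^j\mapsto e^{2\pi iaj/d}\).  Distinct \(r\) give distinct characters,
and expanding the exponent shows that
\(\overline{u(x)}u(rx)=u(r)\chi_r(x)\).  With \(r=1+1/t\), this gives
\[
 B_u(m,t)=u(r)\chi_r(t)\,\chi_r(m).
\]
The columns are therefore unimodular multiples of distinct characters of
\(\Fqs\).
\end{proof}

Since \(|u|=1\), all nontrivial coefficients \(c_u(\chi)\) vanish.  One larger
coordinate restores them at a small cost to the second block.

\begin{theorem}[Complex windows approaching the ceiling]
\label{thm:chirp}
Let \(q\geq3\) be a prime power and \(\rho=(1+\sqrt d)^{1/2}\).  Define
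\[
 F(1)=\rho,\qquad F(m)=u(m)\quad(m\neq1),\qquad \phi=F/\norm F.
\]
Apart from the value \(\sqrt q\) belonging to the trivial character, all
singular values of \(\M_\phi\) lie in the interval
\[
 \bigl[(1-q^{-1/4})^2,\ 1+2q^{-1/4}\bigr].
\]
In particular, \(\smin(\M_\phi)\geq(1-q^{-1/4})^2\).
\end{theorem}

\begin{proof}
Let \(\delta\) be the indicator of \(\{1\}\).  Then
\(|F|^2=1+\sqrt d\,\delta\), so
\[
 \norm F^2=d+\sqrt d=\rho^2\sqrt d,\qquad
 c_F(\chi)=\sqrt d\quad\text{for nontrivial }\chi.
\]
Since \(F=u+(\rho-1)\delta\) and \(B_{\delta,\delta}=0\),
\[
 B_F=B_u+(\rho-1)(B_{\delta,u}+B_{u,\delta}).
\]
The matrix \(B_{\delta,u}\) is supported on \(mt=1\), and \(B_{u,\delta}\) on
\(m(t+1)=1\).  Each has at most one nonzero entry per row and per column, of
modulus one.  By Lemma~\ref{lem:chirp}, every singular value of \(B_F\) is
within \(2(\rho-1)\) of \(\sqrt d=\rho^2-1\).

By Proposition~\ref{prop:block}, the singular values in question are therefore
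at least
\[
 \frac{\sqrt q}{\rho^2\sqrt d}\bigl(\sqrt d-2(\rho-1)\bigr)
 =\sqrt{\frac qd}\,\Bigl(1-\frac1\rho\Bigr)^2
\]
and at most
\[
 \frac{\sqrt q}{\rho^2\sqrt d}\bigl(\sqrt d+2(\rho-1)\bigr)
 =\frac{\sqrt q}{\rho^2}\Bigl(1+\frac2{\rho+1}\Bigr).
\]
The inequality \(\rho^2=1+\sqrt d\geq\sqrt q\) completes the proof.
\end{proof}

\section{A Nonnegative Three-Level Generator}
\label{sec:sidon}

We now use the notation of Theorem~\ref{thm:main}, and put \(\nu=\theta^2\).
Thus \(q=Q^2\), \(Q\geq9\), \(\Fq=K\oplus K\theta\) and
\(\theta^Q=-\theta\).

By \eqref{eq:coords}, the matrix \(B_{\one_X}\) has at most one nonzero entry
per row when the pairs of distinct elements of \(X\) have distinct
differences.  It has at most one per column when they have distinct ratios.
The set \(S\) has both properties, and it misses only the differences and
ratios lying in \(K\).

\begin{lemma}[A Sidon set for both field operations]
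\label{lem:sidon}
The set \(S\) consists of \(Q\) elements of \(\Fqs\), and the following hold.
\begin{enumerate}
\item[(a)] Every additive coset of \(K\) contains exactly one element of
\(S\); in particular \(S\cap K=\{1\}\).  Every element of \(\Fq\setminus K\)
equals \(y-x\) for exactly one pair \((x,y)\in S^2\).
\item[(b)] Every multiplicative coset of \(K^\times\) contains at most one
element of \(S\).  Every element of \(\Fq\setminus K\) equals \(y/x\) for
exactly one pair \((x,y)\in S^2\).
\item[(c)] Let \(\chi\) be a nontrivial character of \(\Fqs\).  Then
\(|\sum_{x\in S}\chi(x)|\) equals \(1\) if \(\chi\) is trivial on
\(K^\times\), and \(\sqrt Q\) otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For \(s\in K\) we have \((1+s\theta)^{Q+1}=1-\nu s^2\), and hence
\[
 z(s):=(1+s\theta)^{Q+2}=(1-\nu s^2)+L(s)\,\theta,\qquad L(s)=s-\nu s^3.
\]
The map \(L:K\to K\) is additive because the characteristic is three.  A
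nonzero element of its kernel would satisfy \(\nu=s^{-2}\), which is impossible
for a nonsquare.  So \(L\) is bijective.  This proves \(|S|=Q\) and the first
assertion of (a).  Next,
\[
 z(s+a)-z(s)=-\nu(2as+a^2)+L(a)\,\theta\qquad(s,a\in K).
\]
Let \(\alpha,\beta\in K\) with \(\beta\neq0\).  The right side equals
\(\alpha+\beta\theta\) precisely when \(a=L^{-1}(\beta)\) and
\(-\nu(2as+a^2)=\alpha\).  As \(a\neq0\), there is exactly one such \(s\).
This proves (a).

For (b), first consider the line \(D=1+K\theta\).  No two of its points are
proportional over \(K\).  If \(r=\alpha+\beta\theta\) with \(\beta\neq0\), then
\[
 r(1+s\theta)=(\alpha+\nu\beta s)+(\beta+\alpha s)\theta
\]
lies in \(D\) for exactly one \(s\in K\).  So both assertions of (b) hold for
\(D\).  Now \(Q^2-1\equiv3\pmod{Q+2}\) and \(3\nmid Q+2\), whence
\(\gcd(Q+2,q-1)=1\).  Thus \(x\mapsto x^{Q+2}\) is an automorphism of the
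cyclic group \(\Fqs\).  It preserves the subgroup \(K^\times\) and maps \(D\)
onto \(S\), which proves (b).

Finally, for nontrivial \(\chi\), part (b) gives
\[
 \Bigl|\sum_{x\in S}\chi(x)\Bigr|^2
 =Q+\sum_{r\in\Fq\setminus K}\chi(r)
 =Q-\sum_{r\in K^\times}\chi(r).
\]
The last sum is \(Q-1\) if \(\chi\) is trivial on \(K^\times\), and \(0\)
otherwise.
\end{proof}

The rows and columns that \(S\) leaves empty are those indexed by elements of
\(K\).  They form a copy of the second block for the smaller field, and we fill
it with \(\one_T\).  Up to dilation, this is a trace window of \(K\), so it
belongs to the class analyzed in \cite[Theorem~6.10]{Li}.  The estimates we
need have a short direct proof.

\begin{lemma}[The subfield block]
\label{lem:subfield}
Let \(W\) be the matrix
\[
 W(m,t)=\one_T(mt)\,\one_T(m(t+1)),\qquad
 m\in K^\times,\quad t\in K\setminus\{0,-1\}.
\]
Then \(\smin(W)\geq\sqrt Q/3\).  Moreover \(|T|=2Q/3-1\), and
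\(|\sum_{y\in T}\chi(y)|\leq\frac23\sqrt Q\) for every nontrivial character
\(\chi\) of \(K^\times\).
\end{lemma}

\begin{proof}
Each fiber of \(\tau\) has \(Q/3\) elements, which gives \(|T|\).  With
\(\omega=e^{2\pi i/3}\), we have on \(K^\times\)
\[
 3\cdot\one_T(y)=2-\omega^{\tau(y)-1}-\omega^{1-\tau(y)}.
\]
Summing against \(\chi\) removes the constant term and leaves two Gauss sums of
\(K\) with unimodular coefficients.  This proves the character bound.

For \(t\in K\setminus\{0,-1\}\), let
\[
 X_t=\{m\in K:\tau(mt)\neq1,\ \tau(m(t+1))\neq1\}.
\]
Every \(X_t\) contains \(0\), so \((W^*W)(t,s)=|X_t\cap X_s|-1\).  We claim that
\begin{equation}\label{eq:count}
 |X_t\cap X_s|=\frac Q9\bigl(2+2\delta_{s,t}-\delta_{s,-1-t}\bigr).
\end{equation}
Observe that \(m\in X_t\) if and only if \((\tau(m),\tau(mt))\) belongs to
\[
 P=\{(0,0),(0,2),(1,2),(2,0)\}\subset\mathbb F_3^2.
\]
Also, the functional \(m\mapsto\tau(mv)\) is nonzero for each \(v\neq0\).
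Hence, if \(t_1,\dots,t_j\in K\) are linearly independent over
\(\mathbb F_3\), the map \(m\mapsto(\tau(mt_i))_{i\leq j}\) takes each value in
\(\mathbb F_3^j\) exactly \(Q/3^j\) times.

The only column index in \(\mathbb F_3\) is \(1\), and it is the only fixed
point of \(t\mapsto-1-t\).  We have \(X_1=\ker\tau\), of size \(Q/3\), so
\eqref{eq:count} holds for \(s=t=1\).  In all other cases we may assume by
symmetry that \(t\notin\mathbb F_3\).

If \(1,t,s\) are independent, we count the triples \((a,b,b')\) with
\((a,b),(a,b')\in P\).  There are \(4+1+1=6\), so
\(|X_t\cap X_s|=6Q/27=2Q/9\), as claimed.

Otherwise \(s=\alpha t+\beta\) with \(\alpha,\beta\in\mathbb F_3\).  Then
\(|X_t\cap X_s|=NQ/9\), where \(N\) counts the points \((a,b)\in P\) with
\((a,\alpha b+\beta a)\in P\).  The point \((0,0)\) is always counted.  The
points \((0,2)\), \((1,2)\), \((2,0)\) are counted when \(\alpha\neq2\),
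\(2\alpha+\beta=2\), \(\beta=0\), respectively.  Since \(s\neq0,-1\), the
possibilities are
\[
\begin{array}{c|ccccccc}
 (\alpha,\beta)&(0,1)&(1,0)&(1,1)&(1,2)&(2,0)&(2,1)&(2,2)\\ \hline
 N&2&4&2&2&2&2&1
\end{array}
\]
Here \((1,0)\) means \(s=t\) and \((2,2)\) means \(s=-1-t\).  This proves
\eqref{eq:count}.

Let \(R\) be the permutation matrix of the involution \(t\mapsto-1-t\).  Since
\(R\preceq I\) and \(Q\geq9\),
\[
 W^*W=\frac Q9(2I-R)+\Bigl(\frac{2Q}9-1\Bigr)J\ \succeq\ \frac Q9\,I.
 \qedhere
\]
\end{proof}

It remains to bound the interaction of the two sets.  The coset statements of
Lemma~\ref{lem:sidon} do this.

\begin{lemma}[The mixed blocks]
\label{lem:mixed}
The matrices \(B_{\one_S,\one_T}\) and \(B_{\one_T,\one_S}\) have at most one
nonzero entry in each row and in each column.  Consequently both have operator
norm at most one.
\end{lemma}

\begin{proof}
The nonzero entries of \(B_{\one_S,\one_T}\) equal one and correspond, under
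\eqref{eq:coords}, to pairs \((x,y)\in S\times T\).  Recall that
\(T\subset K^\times\).  A row prescribes \(m=y-x\), which forces \(x\in-m+K\).
By Lemma~\ref{lem:sidon}(a) this determines \(x\), and then \(y\).  A column
prescribes \(r=y/x\), which forces \(x\in r^{-1}K^\times\).  By
Lemma~\ref{lem:sidon}(b) there is at most one such \(x\), and it determines
\(y\).  For the second matrix, exchange the roles of \(x\) and \(y\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put \(\xi=q^{-1/8}\) and \(\varepsilon=\sqrt3\,\xi\), so that
\(\varepsilon^2=3/\sqrt Q\).  The sets \(S\) and \(T\) are disjoint, because
\(S\cap K=\{1\}\) and \(\tau(1)=1\).  Hence
\(F^2=\one_S+\varepsilon^2\one_T\) and
\begin{equation}\label{eq:norm}
 \norm F^2=Q+2\sqrt Q-\frac3{\sqrt Q},\qquad
 \frac1{1+2\xi^2}\leq\frac{\sqrt q}{\norm F^2}\leq1.
\end{equation}

We first treat the character block.  If \(\chi\) is nontrivial on
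\(K^\times\), Lemmas~\ref{lem:sidon}(c) and~\ref{lem:subfield} give
\[
 |c_F(\chi)|\geq\sqrt Q-\tfrac23\varepsilon^2\sqrt Q=\sqrt Q-2\geq1.
\]
If \(\chi\) is nontrivial but trivial on \(K^\times\), they give
\[
 |c_F(\chi)|\geq\varepsilon^2|T|-1=2\sqrt Q-\frac3{\sqrt Q}-1\geq1.
\]
The trivial character has coefficient \(\norm F^2\geq Q\).  Therefore
\begin{equation}\label{eq:char}
 \min_\chi|c_F(\chi)|\geq1.
\end{equation}

For the second block, expand
\begin{equation}\label{eq:expand}
 B_F=\bigl(B_{\one_S}+\varepsilon^2B_{\one_T}\bigr)
 +\varepsilon\bigl(B_{\one_S,\one_T}+B_{\one_T,\one_S}\bigr).
\end{equation}
Divide the rows according to whether \(m\notin K\) or \(m\in K\), and the
columns according to whether \(t\notin K\) or \(t\in K\).  By
\eqref{eq:coords}, \(t\in K\) holds exactly when \(y/x\in K\).
Lemma~\ref{lem:sidon} says that \(B_{\one_S}\) is a permutation matrix \(U\) on
the indices \(m,t\notin K\), and vanishes elsewhere.  The matrix
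\(B_{\one_T}\) equals \(W\) on the indices \(m,t\in K\), and vanishes
elsewhere.  Thus
\[
 B_{\one_S}+\varepsilon^2B_{\one_T}
 =\begin{pmatrix}U&0\\0&\varepsilon^2W\end{pmatrix}.
\]
By Lemma~\ref{lem:subfield}, \(\smin(\varepsilon^2W)\geq1\), so this matrix has
least singular value one.  Lemma~\ref{lem:mixed} and \eqref{eq:expand} now give
\(\smin(B_F)\geq1-2\varepsilon\).  Together with \eqref{eq:block},
\eqref{eq:norm} and \eqref{eq:char}, this yields
\[
 \smin(\M_\phi)\geq\frac{1-2\sqrt3\,\xi}{1+2\xi^2},
\]
the inequality being trivial when the numerator is negative.  Since
\(2\xi(1-4\xi)\leq1/8\), we have
\[
 (1-4\xi)(1+2\xi^2)\leq1-4\xi+\xi/8\leq1-2\sqrt3\,\xi.
\]
This proves the lower bound in \eqref{eq:main}.

For the upper bound, choose \(x\in S\setminus\{1\}\) and \(y\in T\), and let
\((m,t)\) correspond to \((x,y)\).  Then \(m,t\notin K\) and
\(B_F(m,t)=\varepsilon\).  Let \(t'\notin K\) be the column with
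\(U(m,t')=1\); it differs from \(t\) because \(y\notin S\).  The four matrices
in \eqref{eq:expand} have disjoint supports.  So, by Lemma~\ref{lem:mixed},
each of the columns \(t,t'\) of \(B_F\) has squared norm at most
\(1+2\varepsilon^2\).  Their inner product is at least \(\varepsilon\), as all
entries are nonnegative.  Testing \(B_F\) on \((e_t-e_{t'})/\sqrt2\) gives
\(\smin(B_F)^2\leq1-\varepsilon+2\varepsilon^2\).  By \eqref{eq:block} and
\eqref{eq:norm},
\[
 \smin(\M_\phi)\leq\sqrt{1-\varepsilon+2\varepsilon^2}
 \leq1-\frac\varepsilon2+\varepsilon^2,
\]
which is the upper bound in \eqref{eq:main}.
\end{proof}

Let \(\Sigma_q^+\), \(\Sigma_q^{\mathbb R}\) and \(\Sigma_q^{\C}\) denote the
maxima of \(\smin(\M_\phi)\) over all nonnegative, real and complex unit
windows, respectively.

\begin{corollary}[The global optima]
\label{cor:optimum}
For every prime power \(q\geq3\),
\[
 (1-q^{-1/4})^2\leq\Sigma_q^{\C}\leq1,
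\]
and \(\Sigma_q^{\C}>\kappa_q\) for \(q\geq1600\).  For \(q=3^h\) with
\(h\geq4\) even,
\[
 1-4q^{-1/8}\leq\Sigma_q^+\leq\Sigma_q^{\mathbb R}\leq1,
\]
and \(\Sigma_q^+>\kappa_q\) for even \(h\geq20\).  Along even \(h\to\infty\),
the ratio \(\Sigma_q^{\mathbb R}/\kappa_q\) tends to \(\sqrt2\).
\end{corollary}

\begin{proof}
The displayed bounds combine Theorems~\ref{thm:chirp} and~\ref{thm:main} with
the ceiling in Proposition~\ref{prop:block}.  For \(q\geq1600\), monotonicity
gives \(\kappa_q<0.708<(1-q^{-1/4})^2\).  For \(h\geq20\), we have
\(1-4q^{-1/8}\geq1-4\cdot3^{-5/2}>0.74\).  The limit follows from
\(\kappa_q\to1/\sqrt2\).
\end{proof}

\begin{corollary}[Asymptotically optimal noise amplification]
\label{cor:noise}
Let \(\widehat A=\M_\phi^\dagger(\M_\phi(A)+e)\) be the least-squares estimate
of \(A\) from measurements with error \(e\).  In the Frobenius norm,
\[
 \|\widehat A-A\|\leq\frac{\norm e}{1-4q^{-1/8}}
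\]
for the window of Theorem~\ref{thm:main} with \(n\geq6\), and
\(\|\widehat A-A\|\leq(1-q^{-1/4})^{-2}\norm e\) for the window of
Theorem~\ref{thm:chirp}.  No unit window has a worst-case amplification factor
below one.
\end{corollary}

\begin{proof}
If \(\M_\phi\) is injective, then \(\widehat A-A=\M_\phi^\dagger e\) and
\(\|\M_\phi^\dagger\|=1/\smin(\M_\phi)\); otherwise no finite factor exists.
Apply the two theorems and the ceiling, noting that \(9^6>4^8\).
\end{proof}

For comparison, the best factor among real trace windows is \(1/\kappa_q\),
which tends to \(\sqrt2\).

\begin{remark}[What remains open for real windows]
Theorem~\ref{thm:main} needs a subfield of index two, and it needs the
additivity of \(s\mapsto s^3\).  For the other odd \(q\geq7\), including odd
powers of three, we prove only \(\Sigma_q^{\mathbb R}\geq\kappa_q\).  We do not
know whether \(\Sigma_q^{\mathbb R}\to1\) along those fields.  For even \(q\),
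complex windows are necessary: \(\pi\) is then real, so a real window
annihilates every antisymmetric matrix.  We do not determine the exact optimum
at a fixed \(q\), nor the best possible rate of convergence.
\end{remark}

\section{Concluding perspective}

The second block of an affine measurement arranges the products of two window
values by difference and by ratio.  Its columns can be made orthogonal in two
ways.  A multiplicative chirp turns them into distinct characters, and this
works over every finite field.  A set that is Sidon for both operations gives
them disjoint supports, and this needs no signs or phases.  In each case only a
vanishing fraction of the matrix space is left unmeasured, and a small
correction to the window recovers it.

Affine covariance therefore costs nothing asymptotically in the least singular
value, and over the fields of order \(9^n\) neither does nonnegativity.
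Whether real windows can approach the ceiling over prime fields is the natural
next question.

\begin{thebibliography}{99}

\bibitem{BCE}
R.~Balan, P.~Casazza and D.~Edidin,
On signal reconstruction without phase,
\emph{Appl. Comput. Harmon. Anal.} 20 (2006), 345--356.

\bibitem{BFO}
D.~Bartusel, H.~F\"uhr and V.~Oussa,
Phase retrieval for affine groups over prime fields,
arXiv:2109.07123.

\bibitem{Bose}
R.~C.~Bose,
An affine analogue of Singer's theorem,
\emph{J. Indian Math. Soc.} 6 (1942), 1--15.

\bibitem{Chu}
D.~C.~Chu,
Polyphase codes with good periodic correlation properties,
\emph{IEEE Trans. Inform. Theory} 18 (1972), 531--532.

\bibitem{EM}
S.~Eberhard and F.~Manners,
The apparent structure of dense Sidon sets,
\emph{Electron. J. Combin.} 30 (2023), P1.33.

\bibitem{ET}
P.~Erd\H os and P.~Tur\'an,
On a problem of Sidon in additive number theory, and on some related problems,
\emph{J. London Math. Soc.} 16 (1941), 212--215.

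\bibitem{KRSW}
A.~Klappenecker, M.~R\"otteler, I.~Shparlinski and A.~Winterhof,
On approximately symmetric informationally complete positive operator-valued
measures and related systems of quantum states,
arXiv:quant-ph/0503239.

\bibitem{Li}
D.~Li,
Sharp conditioning for matrix recovery by finite affine orbits,
arXiv:2609.09619.

\bibitem{LN}
R.~Lidl and H.~Niederreiter,
\emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.

\bibitem{MXLH}
Y.~Man, Y.~Xia, C.~Li and T.~Helleseth,
On the differential properties of the power mapping \(x^{p^m+2}\),
arXiv:2204.08118.

\bibitem{PZ}
J.~Pach and D.~Zakharov,
Ruzsa's problem on bi-Sidon sets,
arXiv:2409.03128.

\bibitem{RS}
A.~Roy and A.~J.~Scott,
Weighted complex projective 2-designs from bases: optimal state determination
by orthogonal measurements,
arXiv:quant-ph/0703025.

\bibitem{Scott}
A.~J.~Scott,
Tight informationally complete quantum measurements,
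\emph{J. Phys. A} 39 (2006), 13507--13530.

\bibitem{XCTZH}
G.~Xu, X.~Cao, Z.~Tu, X.~Zeng and L.~Hu,
Complete permutation polynomials over finite fields of odd characteristic,
arXiv:1312.0930.

\bibitem{ZW}
X.~Zhu and Y.~Wang,
Uniformly stable minimal Weyl--Heisenberg measurements approaching the SIC
benchmark,
arXiv:2608.11850.

\end{thebibliography}

\end{document}
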